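\documentclass[12pt,onecolumn,draftclsnofoot,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\usepackage{algorithm,algorithmic}
\theoremstyle{remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Price of Spatial Transfer for Energy Saving in Cellular Radio Access Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strategy for switching base stations (BSs) off, once learned in one region, should be reusable in another. However, deployments differ, and load balancing can carry the effect of one decision arbitrarily far. We determine how much is lost when a strategy is moved to an unseen planar network and decides from a radius-$r$ neighborhood of each BS. For the standard energy-plus-delay cost, the best achievable worst-case relative loss is $\Theta(1/\log^2 r)$. This cost is exactly critical in the $\alpha$-optimal family, where it has $\alpha=2$: the loss does not vanish for $1\le\alpha<2$, and it is $\Theta(r^{-\min\{1,2-4/\alpha\}})$ for $\alpha>2$. We then show that learning in the target network removes the loss for every $\alpha\ge1$. A controller that observes only the total cost finds a $(1+\epsilon)$-optimal pattern, among the $2^N$ patterns of $N$ BSs, in $O(N^2)$ stages. The results assume bounded BS density, range and cost coefficients. They allow arbitrary shadowing and loads arbitrarily close to saturation, and they need no extra capacity.
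\end{abstract}

\section{Introduction}
Radio access networks are dimensioned for peak traffic, so much energy can be saved by putting lightly used base stations (BSs) to sleep. Son \textit{et al.} \cite{son} formulated the choice of active BSs and of the user association as one minimization. Its objective adds energy consumption to the $\alpha$-optimal congestion cost of Kim \textit{et al.} \cite{kim}, and they treated it with greedy heuristics. Li \textit{et al.} \cite{tact} let an actor-critic controller learn the same decisions from observed costs. They accelerated it by transferring a policy from an earlier period.

That work leaves two questions. The first is raised in its conclusion: how can knowledge be transferred between regions whose deployments differ? The second is whether learning can scale, since the controller keeps a preference for each of the $2^N$ switching patterns. A natural response to both is to work with neighborhoods rather than whole networks, and clustering has indeed been used in related models \cite{sam,lei}. To our knowledge, neither the loss of such a transfer nor an approximation scheme was known for the problem of \cite{son,tact}.

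For covering problems without capacities, shifted grids \cite{hm,baker} and local search \cite{mr,ckm} give approximation schemes. Capacities are a known obstacle. The scheme of Becker \cite{becker} for planar capacitated domination needs bounded capacities and demands, and that of Cohen-Addad \cite{ca} for capacitated clustering takes quasi-polynomial time. In both, a client uses the same capacity wherever it is served. Locality results for network flows \cite{rt} concern convex problems without on/off decisions. In a cellular network, the users of a sleeping BS displace users of its neighbors, who displace others in turn. Each such handover can amplify the load, and a nearly saturated BS at the far end may have no room for error.

We show that these chains of handovers can be controlled, and we obtain the following three results.
\begin{itemize}
\item One local strategy, the same for all deployments, has relative loss $O(1/\log^2 r)$ at radius $r$ for the cost of \cite{tact}. The loss is $O(1/r)$ if the loads stay away from saturation. The decomposition behind it extends to foresighted control with switching costs.
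\item No transferred local strategy does better, however it was trained. We find the exact order of the loss for every $\alpha\ge1$. It tends to zero with $r$ if and only if $\alpha\ge2$.
\item For every $\alpha\ge1$, a pattern that cannot be improved locally is nearly optimal. This gives a model-free learner that needs $O(N^2)$ stages, and an approximation scheme that violates no capacity.
\end{itemize}

The threshold has a simple explanation. A BS that relays the traffic displaced from $V$ sleeping BSs must have marginal cost at least of order $V$, and hence cost at least of order $V^{1-1/\alpha}$. Long-range influence is therefore a branched transport problem, whose critical exponent in the plane is $1/2$ \cite{xia,ds}. We borrow that picture, the shifted grid, and the logarithmic cutoff of planar potential theory. We also borrow the comparison of two solutions by paths from capacitated facility location \cite{kpr}.

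Section \ref{sec:model} gives the model. Section \ref{sec:chains} develops handover chains. Section \ref{sec:transfer} presents the transfer strategy and proves matching upper and lower bounds. Section \ref{sec:learn} treats learning in the target network, and Section \ref{sec:concl} concludes.

\begin{table}
\centering
\caption{Main notation.}
\label{tb:notation}
\begin{tabular}{r|l}
\toprule
Symbol & Meaning\\
\midrule
$\B$, $N$; $S,T$ & Set and number of BSs; patterns (sets of active BSs)\\
$H(S)$, $C(S)$, $C^*$ & Variable cost, total cost, optimal total cost\\
$\alpha$, $\beta=1-1/\alpha$ & Congestion exponents\\
$\Delta$, $\kappa$ & Bounds on BS density and on cost coefficients\\
$\rho_i$, $s_i$, $p_i$, $u_i$ & Load, slack, price and reserve of BS $i$\\
$m_P$, $V_i$ & Mass of chain $P$; mass of all chains visiting BS $i$\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and problem formulation}
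\label{sec:model}
\subsection{System model}
Table \ref{tb:notation} lists the notation. A network has a set $\B$ of $N$ BSs at points $z_i\in\mathbb{R}^2$, and finitely many traffic locations. Location $x$ can be served by a nonempty set $\B(x)$ of BSs, all within distance $1/2$ of $x$. This fixes the unit of length. Every BS belongs to some $\B(x)$, and every closed disk of radius $1$ contains at most $\Delta$ BSs.

Serving all of $x$ puts load $w_i(x)>0$ on $i\in\B(x)$. This coefficient is the traffic at $x$ divided by the transmission rate. It need not be related to distance, so any shadowing is allowed. Interference is treated as static, as in \cite{tact}, and the coefficients do not depend on which BSs are active.

A \textit{pattern} is a set $S\subseteq\B$ of active BSs. An \textit{association} $y$ for $S$ gives each $x$ a probability vector $y(x)$ on $\B(x)\cap S$. The load of BS $i$ is $\rho_i=\sum_x w_i(x)y_i(x)$.

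\subsection{Problem formulation}
An active BS costs $f_i+h_i(\rho_i)$, where
\begin{equation}
h_i(\rho)=a_i\rho+\int_0^\rho(1-t)^{-\alpha}\,dt\quad(\rho<1),\qquad h_i(\rho)=\infty\quad(\rho\ge1).
\end{equation}
Here $\alpha\ge1$, $1/\kappa\le f_i\le\kappa$ and $0\le a_i\le\kappa$. For $\alpha=2$ the integral is the delay term $\rho/(1-\rho)$. We then have exactly the objective of \cite{tact} divided by its delay weight $\varsigma$, with $f_i=q_iP_i/\varsigma$ and $a_i=(1-q_i)P_i/\varsigma$ in the notation there.

Let $H(S)$ be the minimum of $\sum_i h_i(\rho_i)$ over associations for $S$, or $\infty$ if there is none. Put
\begin{equation}
\label{eq:problem}
C(S)=\sum_{i\in S}f_i+H(S),\qquad C^*=\min_S C(S).
\end{equation}
We assume $C(\B)<\infty$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\Delta,\kappa$ unless we say otherwise.

For a pattern of finite cost, the optimal loads are unique by strict convexity. Define the \textit{slack} $s_i=1-\rho_i$, the \textit{price} $p_i=h_i'(\rho_i)$ and the \textit{reserve} $u_i=p_is_i$, with $\rho_i=0$ for a sleeping BS. By convexity, an association with loads below one is optimal for $S$ if and only if its own prices satisfy
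\begin{equation}
\label{eq:kkt}
y_i(x)>0\ \Longrightarrow\ p_iw_i(x)\le p_jw_j(x)\quad\text{for all }j\in\B(x)\cap S.
\end{equation}
This is the equilibrium of the association rule of \cite{son,tact}. We also have
\begin{equation}
\label{eq:basic}
p_i\asymp s_i^{-\alpha},\qquad 1\le u_i\asymp p_i^{\beta},\qquad N+\sum_{i\in S}u_i\lesssim C(S),\qquad C(\B)\le C^*+\kappa N.
\end{equation}
For the third relation, every BS is within distance $1$ of an active one, so $N\le\Delta|S|$; moreover $s_i^{1-\alpha}\le1+(\alpha-1)h_i(\rho_i)$. The fourth holds because $H(\B)\le H(S)$ for all $S$.

Before switching begins, the target network runs with all BSs on and with an optimal association, which we call the \textit{reference association}.

\begin{definition}
A strategy is \textit{$r$-local} if the decision of each BS depends only on its $r$-neighborhood and on a shared random variable that is independent of the target. The $r$-neighborhood consists of all data within distance $r$, including positions, coefficients, and the reference association and loads. The \textit{loss} of a strategy with output $S$ is the supremum of $\E C(S)/C^*-1$ over all networks and reference associations.
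\end{definition}

The shared variable may contain everything learned in source regions. The definition therefore covers every transfer that works by matching neighborhoods, whether through a table or through a neural network with receptive field $r$.

\section{Handover chains between BS switching patterns}
\label{sec:chains}
Let $S,T$ be patterns of finite cost, and let $y$ be an optimal association for $S$. Unprimed quantities refer to $S$ and primed ones to $T$.

\subsection{Decomposition into chains}
A \textit{chain} consists of distinct BSs $i_0,\dots,i_k$, loads $\ell_0,\dots,\ell_k>0$, and $k\ge1$ steps. Step $t$ hands over some traffic of one location from $i_{t-1}$ to $i_t$. It removes load $\ell_{t-1}$ from the former and adds load $\ell_t$ to the latter. Thus consecutive BSs are within distance $1$, and executing a whole chain changes only the loads at its ends. Write $v_t=p_{i_t}\ell_t$ and $v'_t=p'_{i_t}\ell_t$.

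\begin{lemma}
\label{lem:chains}
There is a finite family of chains whose execution turns $y$ into an optimal association $y'$ for $T$, with the following properties.
\begin{enumerate}
\item[(i)] Executing any fraction of each step gives an association for $S\cup T$.
\item[(ii)] Each chain starts at a BS of $S$ with $\rho'_i<\rho_i$ and ends at a BS of $T$ with $\rho'_i>\rho_i$. Its other BSs lie in $S\cap T$. At any BS, the loads $\ell_t$ of the chains visiting it sum to at most $1$.
\item[(iii)] Along a chain, $v_t$ is nondecreasing on the part in $S$, and $v'_t$ is nonincreasing on the part in $T$. Hence $p'_{i_t}/p_{i_t}$ is nonincreasing on the part in $S\cap T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an optimal $y'$ that minimizes $\|y'-y\|_1$. Write each $y'(x)-y(x)$ as a sum of handovers from BSs whose share of $x$ falls to BSs whose share rises. Regard each handover as an arc $i\to j$. Then $i\in S$ and $j\in T$, and \eqref{eq:kkt} gives
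\begin{equation}
\label{eq:arc}
p_iw_i(x)\le p_jw_j(x)\ \text{ if }j\in S,\qquad p'_jw_j(x)\le p'_iw_i(x)\ \text{ if }i\in T.
\end{equation}
A directed cycle would lie in $S\cap T$. By \eqref{eq:arc}, the product of the ratios $w_j(x)/w_i(x)$ around it would equal $1$. We could then reduce all its handovers without changing any load, contrary to the choice of $y'$. So the arcs are acyclic.

While arcs remain, start at a BS with outgoing arcs only, and follow arcs until reaching a BS with a net gain of load. This is possible because a BS with an incoming arc and no net gain has an outgoing arc. Subtract the largest chain along this path that makes no handover negative and reverses neither end's net change. Each subtraction removes an arc or a nonzero net change, so the process stops.

This proves (i) and (ii). In particular, the sum in (ii) is the larger of the load entering and the load leaving the BS. Part (iii) follows from \eqref{eq:arc}.
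\end{proof}

The \textit{mass} $m_P$ of a chain $P$ is $v_t$ at its last BS in $S$. By (iii), $v_t\le m_P$ whenever $i_t\in S$. Let $V_i$ be the total mass of the chains that visit $i$.

\subsection{Stable patterns}
\begin{definition}
A pattern $T$ of finite cost is \textit{stable} if $H(T)-H(T\cup\{j\})\le3\kappa$ for every $j\notin T$.
\end{definition}
Both $\B$ and every optimal pattern are stable.

\begin{lemma}
\label{lem:stable}
Let $S$ and $T$ be stable.
\begin{enumerate}
\item[(i)] For $i\in S\cap T$, we have $p'_i\asymp p_i$ and $s'_i\asymp s_i$.
\item[(ii)] The chains that start or end at a given BS of $S\triangle T$ have total mass $O(1)$.
\item[(iii)] For $i\in S\cap T$, we have $V_i\lesssim p_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j\in S\setminus T$ and $i\in T$, and let $\ell$ be the total load that $i$ receives directly from $j$. Starting from $y'$, wake $j$ and give back half of this traffic. The load of $j$ is then at most $1/2$, so stability gives
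\[
\int_{s'_i}^{s'_i+\ell/2}t^{-\alpha}\,dt\le3\kappa+h_j(1/2)\lesssim1.
\]
Since $t^{-\alpha}\ge1/t$ on this interval, $\ell\lesssim s'_i$. The integral is therefore of order $\ell(s'_i)^{-\alpha}$, and
\begin{equation}
\label{eq:first}
p'_i\ell\lesssim1.
\end{equation}
Symmetrically, if $i\in S$ gives load $\ell$ directly to a BS of $T\setminus S$, then $p_i\ell\lesssim1$.

For (i), fix $R>1$ and suppose that $Z=\{i\in S\cap T:p'_i\ge Rp_i\}$ is nonempty. Every BS of $Z$ gains load. By Lemma \ref{lem:chains}, a chain ending in $Z$ must therefore start in $S\setminus T$ and have $i_1\in Z$. Since $v'_t$ does not increase, \eqref{eq:first} yields
\[
\sum_{i\in Z}p'_i(\rho'_i-\rho_i)\le\sum_{P\text{ ends in }Z}v'_1(P)\lesssim\Delta|Z|.
\]
Each term on the left is at least $s_i/s'_i-1\ge R^{1/\alpha}-1$. Hence $R\lesssim1$. Exchanging $S$ and $T$ proves (i).

For (ii), the symmetric form of \eqref{eq:first} bounds the mass ending at a BS of $T\setminus S$. It also bounds the mass of one-step chains from a given BS to $T\setminus S$. Any other chain starting in $S\setminus T$ has $m_P\lesssim v'_1$, by (i) and Lemma \ref{lem:chains}(iii). So \eqref{eq:first} applies.

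For (iii), the same two facts give $m_P\lesssim v'_t\lesssim p_i\ell_t$ when $i_t=i$. Sum over $P$ and use Lemma \ref{lem:chains}(ii).
\end{proof}

We compare costs through the expansion
\begin{equation}
\label{eq:expand}
\sum_ih_i(\rho_i+\delta_i)=H(S)+\sum_ip_i\delta_i+\sum_iB_i(\delta_i),
\end{equation}
where $B_i(\delta)=h_i(\rho_i+\delta)-h_i(\rho_i)-p_i\delta$. Each $B_i$ is nonnegative and grows as $\delta$ moves away from $0$ in either direction. Executing a chain from $i_t$ to $i_{t'}$ adds $v_{t'}-v_t$ to the linear term.

For stable $S,T$, Lemma \ref{lem:stable}(i) provides a constant $\eta_0>0$ with the following property. If $i\in S\cap T$ and $0\le\rho\le\max\{\rho_i,\rho'_i\}+\eta_0s_i$, then
\begin{equation}
\label{eq:smooth}
\rho<1,\qquad h_i'(\rho)\lesssim p_i,\qquad h_i''(\rho)\lesssim p_i/s_i.
\end{equation}

\section{Spatial transfer for BS switching operation}
\label{sec:transfer}
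\subsection{Motivation and formulation of the tile strategy}
Two networks cannot in general be matched BS by BS. Algorithm \ref{alg:tile} instead cuts a network into tiles and keeps the reference association at their borders. Each tile then poses a self-contained problem, whose solution can be reused wherever the same tile occurs. The algorithm is $r$-local for $r\ge10$. It never overloads a BS, because leaving all BSs on is feasible in every tile.

\begin{algorithm}
\caption{The Tile Strategy}
\label{alg:tile}
\begin{algorithmic}[1]
\STATE Place a square grid of side $r/2$ with a uniformly random shift. Its cells are the tiles.
\STATE Call $x$ \textit{frozen} if $\B(x)$ meets more than one tile. Frozen locations keep the reference association.
\STATE In each tile, choose the active BSs and the association of the unfrozen locations so as to minimize the total cost of the tile's BSs. Frozen traffic counts toward the loads, and a BS that carries it stays on.
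\end{algorithmic}
\end{algorithm}

Define
\begin{equation}
\varepsilon_\alpha(r)=\begin{cases}1,&1\le\alpha<2,\\ (\log r)^{-2},&\alpha=2,\\ r^{-(2-4/\alpha)},&2<\alpha<4,\\ r^{-1},&\alpha\ge4.\end{cases}
\end{equation}
Theorems \ref{thm:upper} and \ref{thm:lower} show that this is the exact order of the best possible loss.

\subsection{Performance analysis}
We apply Section \ref{sec:chains} with $S=\B$, the reference association, and a stable $T$. No chain starts in $T$, since $p'/p$ would be below $1$ at its start and above $1$ at its end. Thus every chain starts at a sleeping BS. For $i\in T$, the mass of the chains ending at $i$ is $b_i=p_i(\rho'_i-\rho_i)\ge0$. By Lemma \ref{lem:stable}(ii) and the density bound, for every $L\ge1$,
\begin{equation}
\label{eq:area}
\text{the chains that reach $i$ within $L$ steps have mass }\lesssim\min\{L^2,V_i\}.
\end{equation}

Algorithm \ref{alg:tile} finds the cheapest solution that leaves the frozen locations unchanged. We bound its cost by building one such solution. Let $D(j)$ be the distance from BS $j$ to the grid lines, and fix $D_0\ge2$.
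\begin{itemize}
\item Wake every $j\notin T$ with $D(j)\le D_0$, and discard its chains.
\item For every other $j\notin T$, execute each of its chains either completely or up to a cutting step. Use at least one and at most $D(j)-1$ steps.
\end{itemize}
A cutting step may be drawn from a distribution, in which case we average the resulting associations. No frozen location is moved, and every sleeping BS is emptied. Put $d_i=\sum_Pm_P\Pr(P\text{ is cut at }i)$.

\begin{lemma}
\label{lem:cut}
If $d_i\le\eta_0u_i$ for all $i\in T$, this solution costs at most
\begin{equation}
\label{eq:cut}
C(T)+\kappa\,|\{j:D(j)\le D_0\}|+O\Big(\sum_{i\in T}\frac{d_i(b_i+d_i)}{u_i}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Compare it with $y'$ in \eqref{eq:expand}. Since $v_t$ is nondecreasing, cutting or discarding a chain cannot increase the linear term. For $i\notin T$, the term $B_i$ is unchanged or becomes zero. For $i\in T$, we have $0\le\delta_i\le(b_i+d_i)/p_i$, whereas $y'$ has $\delta_i=b_i/p_i$. By \eqref{eq:smooth}, the increase in $B_i$ is at most a constant times $(d_i/p_i)\,((b_i+d_i)/p_i)\,(p_i/s_i)$.
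\end{proof}

The next lemma says that a BS relaying much traffic can use only a small part of its reserve.

\begin{lemma}
\label{lem:relay}
If $\alpha>2$, then $b_i/u_i\lesssim V_i^{1/2-\beta}$ for every $i\in T$ with $V_i>0$.
\end{lemma}
\begin{proof}
Put $\tau_j=p'_j/p_j-1$. By Lemma \ref{lem:stable}(i), $h_j''\asymp p_j/s_j$ on $[\rho_j,\rho'_j]$, so $\tau_j\asymp b_j/u_j\le1$. We may thus assume $V_i\ge1$ and $\tau=\tau_i>0$.

Let $Z=\{j\in T:\tau_j\ge\tau\}$, and let $V=V_o$ be the largest $V_j$ on $Z$. A chain that reaches a BS of $Z$ has been in $Z$ since its first step. For $j\in Z$,
\[
b_j\gtrsim\tau u_j\gtrsim\tau V_j^\beta\ge\tau V_jV^{\beta-1}.
\]
Hence there is $R\ge1$, with $R\asymp V^{1-\beta}/\tau$, such that $b_j\ge2V_j/R$ on $Z$.

Let $\omega_j=\exp(-|z_j-z_o|/R)$. A step arriving at $j$ increases $\omega$ by at most $\omega_j/R$. Summing along the chains that end in $Z$ gives
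\[
\frac2R\sum_{j\in Z}\omega_jV_j\le\sum_{j\in Z}\omega_jb_j\le\sum_Pm_P\,\omega_{i_0(P)}+\frac1R\sum_{j\in Z}\omega_jV_j .
\]
The sum over $P$ is $O(R^2)$ by Lemma \ref{lem:stable}(ii). Therefore $\sum_{j\in Z}\omega_jV_j\lesssim R^3$.

A chain that reaches $o$ after more than $R$ steps visits at least $R$ BSs of $Z$ with $\omega_j\ge1/e$. Such chains thus have mass $O(R^2)$. So do the other chains through $o$, by \eqref{eq:area}. Hence $V\lesssim R^2$, which means $\tau\lesssim V^{1/2-\beta}\le V_i^{1/2-\beta}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For $r\ge10$ and every stable $T$, the expected cost of Algorithm \ref{alg:tile} is at most $(1+O(\varepsilon_\alpha(r)))\,C(T)$. In particular, its loss is $O(\varepsilon_\alpha(r))$. If all reference loads are at most $1-\delta$, then for every $\alpha\ge1$ the factor is $1+O(1/r)$, with a constant that also depends on $\delta$.
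\end{theorem}
\begin{proof}
The algorithm costs at most $C(\B)\lesssim C^*$. This settles the general claim for $\alpha<2$, and both claims for bounded $r$. So let $r$ be large. The second term of \eqref{eq:cut} has expectation $O(ND_0/r)$.

\textit{The case $\alpha=2$.} Here $u_i\asymp\sqrt{p_i}$. Let $t_P(i)$ be the step at which $P$ reaches $i$. Writing $1/t=\int_t^\infty L^{-2}dL$ and using \eqref{eq:area}, we get
\begin{equation}
\label{eq:harm}
\sum_{P\ni i}\frac{m_P}{t_P(i)}\lesssim\int_1^\infty\frac{\min\{L^2,p_i\}}{L^2}\,dL\lesssim u_i.
\end{equation}
Sum this over $i\in T$. A chain with $k$ steps contributes at least $m_P\log k$. Hence, for $k\ge2$,
\begin{equation}
\label{eq:long}
\text{the chains with more than $k$ steps have mass }\lesssim C(T)/\log k.
\end{equation}

Take $L=\lfloor\sqrt r\rfloor$ and $D_0=L+1$. Cut every chain with more than $L$ steps at step $t\in(\sqrt L,L]$ with probability $1/(t\Lambda)$. The normalizing constant satisfies $\Lambda\asymp\log r$. By \eqref{eq:harm} and Lemma \ref{lem:stable}(iii),
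\[
d_i\lesssim u_i/\Lambda\qquad\text{and}\qquad d_i\lesssim u_i^2/\sqrt L.
\]
The first bound lets us apply Lemma \ref{lem:cut}.

Split $b_i=b_i^{(1)}+b_i^{(2)}$, where $b_i^{(1)}$ comes from chains with at most $L^{1/8}$ steps. By \eqref{eq:area}, $b_i^{(1)}\lesssim L^{1/4}$. By \eqref{eq:long}, $\sum_ib_i^{(2)}\lesssim C(T)/\log r$. Therefore
\[
\sum_{i\in T}\frac{d_i(b_i+d_i)}{u_i}\lesssim L^{-1/4}\sum_{i\in T}u_i+\frac1\Lambda\sum_{i\in T}b_i^{(2)}+\frac1{\Lambda^2}\sum_{i\in T}u_i\lesssim\frac{C(T)}{\log^2r}.
\]
The woken BSs add only $O(N/\sqrt r)$.

\textit{The case $\alpha>2$, and the case of bounded loads.} Let $D_0$ be a large constant. For a chain starting at $j$, let $L$ be the power of two with $4L\le D(j)<8L$. If the chain has more than $2L$ steps, cut it at a uniform step in $(L,2L]$. A cut at $i$ then forces $2L\le D(i)\le12L$.

Let $W_i(L)$ be the mass of all chains that reach $i$ at a step in $(L,2L]$. It does not depend on the grid. We have
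\begin{equation}
\label{eq:dyadic}
d_i\le\sum_L\frac{W_i(L)}{L}\,\mathbf 1\{2L\le D(i)\le12L\},
\end{equation}
where $L$ runs over the powers of two in $(D_0/8,r]$. At most three terms are nonzero.

If $\alpha>2$, then \eqref{eq:area} gives $W_i(L)/L\lesssim V_i^\beta L^{1-2\beta}\lesssim u_iD_0^{1-2\beta}$. If the loads are bounded, so are the prices, and $W_i(L)/L\lesssim1/D_0$. In either case Lemma \ref{lem:cut} applies once $D_0$ is large.

Put $U_i=\min\{V_i,r^2\}$. By \eqref{eq:area}, $\sum_LW_i(L)\lesssim U_i$ and $W_i(L)/L\lesssim\sqrt{U_i}$. Each indicator in \eqref{eq:dyadic} has mean $O(L/r)$. So $\E d_i\lesssim U_i/r$ and $d_i\lesssim\sqrt{U_i}$, and
\begin{equation}
\label{eq:each}
\E\,\frac{d_i(b_i+d_i)}{u_i}\lesssim\frac{U_i(b_i+\sqrt{U_i})}{r\,u_i}.
\end{equation}
With bounded loads, the right side is $O(1/r)$. For $\alpha>2$, Lemma \ref{lem:relay} and $u_i\gtrsim U_i^\beta$ bound it by a constant times
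\[
\frac{U_i^{3/2-\beta}}{r}\lesssim\frac{u_i\max\{1,r^{3-4\beta}\}}{r}=u_i\,\varepsilon_\alpha(r).
\]
Sum over $i\in T$, using \eqref{eq:basic} and $u_i\asymp u'_i$.
\end{proof}

The first consequence concerns the foresighted control sought in \cite{tact}.

\begin{corollary}
Let the coefficients $w_i(x)$ be driven by an observed finite Markov chain that the controller does not influence. Suppose that each state satisfies the assumptions of Section \ref{sec:model}, that each switching of a BS costs at most $\kappa$, and that all BSs start on. Fix one random grid, and let each tile minimize its own expected discounted cost, with border locations frozen at the current reference association. The expected total is within a factor $1+O(\varepsilon_\alpha(r))$ of the optimum.
\end{corollary}
\begin{proof}
The patterns $T_1,T_2,\dots$ of an optimal policy are almost surely stable, because waking one BS for one stage adds at most $3\kappa$ in fixed and switching costs. Replace $T_t$ by $T_t\cup\{j:D(j)\le D_0\}$, or by $\B$ where the proof above uses $\B$. This adds no switching, and that proof bounds the cost of every stage. Each tile can compute its part of this policy from the traffic history, so its own optimal policy does at least as well.
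\end{proof}

Here every tile may observe the whole traffic state, but its number of switching actions is independent of $N$. The second consequence is a spatial counterpart of the dependence on Kullback--Leibler divergence that was observed numerically in \cite{tact}.

\begin{corollary}
Let $\mu_s$ and $\mu_t$ be the laws, in the source and in the target, of the tile problem containing a uniformly random BS. Suppose that solutions are stored for a set of tile problems with $\mu_s$-probability at least $1-\eta$, and that all other tiles leave their BSs on. The expected cost exceeds that of Algorithm \ref{alg:tile} by at most $\kappa N\big(\eta+\sqrt{\mathrm{KL}(\mu_t\|\mu_s)/2}\big)$.
\end{corollary}
\begin{proof}
The reference association minimizes the variable cost in each tile. An unsolved tile therefore loses at most $\kappa$ per BS. Now apply Pinsker's inequality.
\end{proof}

\subsection{Lower bound analysis}
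\begin{theorem}
\label{thm:lower}
Let $\Delta\ge10$, $\kappa\ge2^\alpha$ and $r\ge10$. Every $r$-local strategy has loss $\Omega(\varepsilon_\alpha(r))$.
\end{theorem}
Recall that $C(S)$ re-optimizes the association over the whole network. The bound thus concerns the switching decisions alone.

\begin{proof}
Let $g=1$, $\log r$ or $r^{1-2/\alpha}$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Then $\varepsilon_\alpha(r)\asymp\max\{1/r,1/g^2\}$. For each term we give two networks that the relevant BSs cannot tell apart. Throughout, $a_i=1$, and we write $h$ for $h_i$.

\textit{The bound $1/r$.} Let $m=\lceil r\rceil+2$. Put BSs with $f_i=1$ at the integers of $[-m,m]$ in one network, and of $[-m-1,m+1]$ in the other. Between consecutive BSs put a location with coefficient $w$ on the left and $2w$ on the right. Take $w$ so small that all prices lie in $[2,3]$ and the total variable cost is always below $1/2$. The reference association then uses the left BS everywhere.

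A feasible pattern is a vertex cover of the path. Each of the two paths has a unique minimum cover, and exactly one of these contains the origin. The BS at the origin has the same view in both networks. In one of them it errs with probability at least $1/2$, and an error costs at least $1/2$. Since $C^*=O(r)$, the loss is $\Omega(1/r)$.

\textit{The bound $1/g^2$: construction.} We use the H-tree in $\mathbb{Z}^2$. Let $\mathcal T_0$ be the origin. Form $\mathcal T_j$ from four copies of $\mathcal T_{j-1}$ centered at $(\pm2^j,\pm2^j)$, joined by the segments $[-2^j,2^j]\times\{0\}$ and $\{\pm2^j\}\times[-2^j,2^j]$. Inductively, $\mathcal T_j$ is a tree inside $(-2^{j+1},2^{j+1})^2$ that meets the vertical axis only at the origin.

Take $J=\lceil\log_2r\rceil$. Attach to $\mathcal T_J$ a stem from the origin to $(0,2^{J+3})$, and root the tree at the top of the stem. It has $n=4^J$ leaves and at least $3n$ lattice points. Let $n_v$ be the number of leaves in the subtree of $v$. Level $j$ adds $O(n2^{-j})$ points, each with $n_v\le4^j$, so
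\begin{equation}
\label{eq:tree}
\sum_vn_v^\beta\lesssim n\sum_{j=0}^J2^{j(2\beta-1)}\lesssim ng.
\end{equation}

Put a BS with $f_v=1$ at every lattice point $v$ of the tree. Set $A=2^{\alpha+3}$, $p_v=An_v$ and $s_v=(p_v-1)^{-1/\alpha}\le1/2$. Add the following traffic.
\begin{itemize}
\item On the edge from $v$ to its parent $\bar v$, put a location with coefficients $2n_v/p_v$ at $v$ and $2n_v/p_{\bar v}$ at $\bar v$. Split it equally. These locations put load at most $2/A$ on each BS.
\item Give each $v$ a private location that brings its load to $1-s_v$, so that its price is $p_v$. Every tree BS must therefore stay on.
\item At each leaf add a \textit{helper} BS. It serves one location, with coefficient $w_0=2^{-\alpha-2}$ at the helper and $1/A$ at the leaf. Note that $h(w_0)\le w_0h'(w_0)\le1/2$.
\end{itemize}
This is network 1. Network 2 also has a mirror image of the tree and stem, without helpers. The two roots are adjacent and share an equally split location with both coefficients $2/A$; their private loads are chosen to keep the prices $p_v$.

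By \eqref{eq:kkt}, these associations are optimal when all BSs are on. Every helper has the same $r$-neighborhood in both networks. Hence the number $k$ of sleeping helpers has the same law in both.

\textit{The bound $1/g^2$: cost as a function of $k$.} Raising the price of $v$ to $\sigma p_v$ takes extra load $e_v(\sigma)/p_v$, where
\[
e_v(\sigma)=p_v\big(s_v-(\sigma p_v-1)^{-1/\alpha}\big).
\]
Let $M(\sigma)$ be the sum of $e_v(\sigma)$ over the tree of network 1. Using $p_vs_v\ge1$ and \eqref{eq:tree}, for $\sigma\ge1$ we have
\[
M(\sigma)\ge3n(1-\sigma^{-1/\alpha}),\qquad 0<M'(\sigma)\lesssim\sum_vp_v^\beta\lesssim ng.
\]
For $q\in\{1,2\}$ and real $k\in[0,n]$, define $\sigma_q(k)$ by $qM(\sigma_q(k))=k$. Then
\[
1\le\sigma_q\le(3/2)^\alpha,\qquad\sigma_q'\gtrsim1/(ng),\qquad\sigma_2(k)=\sigma_1(k/2).
\]

We claim that when any $k$ helpers sleep in network $q$, all tree prices become $\sigma p_v$, with $\sigma=\sigma_q(k)$. Let $F_v$ be the number of sleeping helpers in the subtree of $v$, minus the sum of the $e$-values over that subtree. Both terms lie in $[0,n_v]$. For the second, note that the tree contains $n/n_v$ disjoint isomorphic copies of this subtree, and that all $e$-values sum to $k\le n$.

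We can therefore move a signed fraction $F_v/(2n_v)$ of each edge location toward the parent. In network 2, we also move a fraction $k/(4n)$ across the edge between the roots. This produces the claimed prices. Each edge location remains indifferent between its two ends, and the locations of active helpers prefer their helpers. By \eqref{eq:kkt}, the association is optimal.

The variable cost of the tree BSs consequently has derivative $\sigma_q(k)$ in $k$. Give every helper the fixed cost $\sigma_1(n/4)-h(w_0)$, which lies in $[1/2,2^\alpha]$. Up to an additive constant, the total cost in network $q$ is then
\[
\int_0^k\big(\sigma_q(t)-\sigma_1(n/4)\big)\,dt.
\]
It is minimized at $k=qn/4$, and it exceeds its minimum by $\Omega((k-qn/4)^2/(ng))$. For every $k$, the two excesses sum to $\Omega(n/g)$. So one network has expected excess $\Omega(n/g)$.

Finally, $C^*\le C(\B)\lesssim ng$ in both networks. For $\alpha>1$ this follows from \eqref{eq:tree}, since $v$ costs $O(n_v^\beta)$. For $\alpha=1$, it costs $O(1+\log n_v)=O(n_v^{1/4})$, and the same sum is $O(n)$. The loss is thus $\Omega(1/g^2)$.
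\end{proof}

The first construction has arbitrarily small loads. Hence the rate $1/r$ for bounded loads in Theorem \ref{thm:upper} is also optimal.

\section{Learning in the target network}
\label{sec:learn}
\subsection{Motivation and formulation of the local improvement algorithm}
In Theorem \ref{thm:lower}, a BS cannot foresee how its price will respond to switching. A controller that tries a change and observes the cost does see the response. In the spirit of \cite{tact}, Algorithm \ref{alg:learn} starts from transferred knowledge and then relies on its own observations.

We fix one traffic state and assume that operating $S$ for a stage reveals $C(S)$. An infeasible trial is reported as $\infty$ and abandoned. The controller knows the BS positions, but neither the traffic nor the rates.

\begin{algorithm}
\caption{Transfer Followed by Local Improvement}
\label{alg:learn}
\begin{algorithmic}[1]
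\STATE Let $S$ be the cheaper of the transferred pattern $S_0$ and $\B$.
\REPEAT
\STATE For each BS $i$, try each pattern $S'$ that differs from $S$ only within distance $r$ of $i$.
\STATE If some trial has $C(S')<C(S)-\theta$, replace $S$ by that pattern.
\UNTIL{no replacement is made}
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}
\label{thm:learn}
For every $\alpha\ge1$ and $\epsilon>0$, there are $r$ and $\theta>0$, depending only on $\epsilon,\alpha,\Delta,\kappa$, for which Algorithm \ref{alg:learn} ends with $C(S)\le(1+\epsilon)C^*$. It uses $O(N(1+G))=O(N^2)$ stages, where
\[
G=\min\{C(S_0),C(\B)\}-C^*\le\kappa N
\]
and the constants also depend on $\epsilon$.
\end{theorem}
\begin{proof}
There are at most $G/\theta$ replacements, and each sweep makes $N2^{O(r^2)}$ trials. This gives the number of stages. The Appendix proves that the final pattern is nearly optimal. It does so by distributing the chains between $S$ and an optimal pattern among trial changes in individual tiles.
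\end{proof}

A good transfer thus reduces the bound on the learning time, and a bad one cannot make the bound worse. When the coefficients are known, each observation can be replaced by a convex program. Algorithm \ref{alg:learn} is then an approximation scheme for \eqref{eq:problem} that solves $O(N^2)$ convex programs.

The density assumption cannot simply be dropped. With unbounded $\Delta$ and negligible loads, \eqref{eq:problem} contains set cover, which has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ \cite{dinur}.

\section{Conclusion}
\label{sec:concl}
We have determined the price of spatial transfer for BS switching. A deployment-independent local strategy approaches the optimum exactly when $\alpha\ge2$. The delay cost used in \cite{tact} lies on this threshold, with loss $\Theta(1/\log^2r)$. The slow rate is caused by nearly saturated BSs, and any fixed load margin improves it to $\Theta(1/r)$. Cost feedback in the target gives near-optimality in polynomially many stages for every $\alpha\ge1$.

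These are asymptotic worst-case results, and we report no simulations. The constants have not been optimized. In particular, our proof of Theorem \ref{thm:learn} uses a radius that is doubly exponential in $1/\epsilon$. It remains to find the right radius there, to learn the tile solutions from noisy data, and to treat interference that depends on the active pattern.

\section*{Appendix}
\begin{proof}[Proof of near-optimality in Theorem \ref{thm:learn}]
Let $S$ be the final pattern and let $T$ be optimal. We take $\theta\le1$. Then $S$ is stable, since waking a single BS is one of the trials. Apply Section \ref{sec:chains} to $S$ and $T$.

\textit{Step 1: choosing a scale.} Call a chain \textit{relevant} if it starts in $S\setminus T$ or ends in $T\setminus S$. By Lemma \ref{lem:stable}(ii), the relevant chains have total mass $O(N)$.

Let $K$ be a large integer, and put $L_1=K$ and $L_{j+1}=2L_j^5$. For some $j\le K$, the relevant chains whose number of steps lies in $(L_j,L_{j+1}]$ have mass $O(N/K)$. Put $L=L_j$. Call a relevant chain with $k$ steps \textit{short} if $k\le L$, \textit{medium} if $L<k\le2L^5$, and \textit{long} otherwise.

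Place a randomly shifted grid of side $L^2$. A BS is \textit{deep} if its distance from the grid lines exceeds $L+1$. Each BS fails to be deep with probability $O(1/L)$. Call a BS of $S\setminus T$ \textit{closing} if it is deep and the medium chains starting there have mass at most $\eta_0/(2\Delta)$. The expected number of non-closing BSs in $S\setminus T$ is $O(N/K)$.

For each tile $Q$, form $S_Q$ from $S$ by waking the BSs of $T\setminus S$ in $Q$ and putting the closing BSs in $Q$ to sleep. With $r=L_{K+1}$, each $S_Q$ is a trial of Algorithm \ref{alg:learn}.

\textit{Step 2: an association for $S_Q$.} Start from $y$ and execute the following parts of chains.
\begin{itemize}
\item Execute every short chain that starts at a deep BS of $Q$.
\item Execute the first step of every medium chain that starts at a closing BS of $Q$.
\item For every long chain that starts at a closing BS of $Q$, execute the part from $i_0$ to $i_t$, averaged uniformly over $1\le t\le L^5$.
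\item For every long chain that ends at a BS of $T\setminus S$ in $Q$, execute the part from $i_{t'}$ to $i_k$, averaged uniformly over $k-L^5\le t'\le k-1$.
\end{itemize}
No step is used twice, because $t<t'$. Every closing BS of $Q$ is emptied, and every BS that receives traffic belongs to $S_Q$.

Write the change in loads as $\delta^Q+e^Q$. Here $\delta^Q$ collects the changes at the original ends of the chains, and $e^Q$ those at the cutting points, which lie in $S\cap T$. The vector $\delta^Q$ vanishes outside $Q$. Also $\delta_i^Q$ lies between $0$ and $\rho'_i-\rho_i$. Therefore
\begin{equation}
\label{eq:ends}
\sum_Q\sum_iB_i(\delta_i^Q)\le\sum_iB_i(\rho'_i-\rho_i).
\end{equation}

\textit{Step 3: the cutting points.} Let $m^Q$ be the total mass of the long parts used for $Q$. A tile contains $O(L^4)$ BSs. By Lemma \ref{lem:stable}(ii), $m^Q\lesssim L^4$ and $\sum_Qm^Q\lesssim N$.

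Let $g_i^Q$ be $p_i$ times the total absolute change that cuts of long chains make at $i$. Each long part contributes at most $m_P/L^5$ at any one BS. Hence
\[
g_i^Q\lesssim1/L,\qquad\sum_{i\in Q}g_i^Q\lesssim m^Q/L,\qquad\sum_ig_i^Q\le m^Q.
\]
Medium chains are cut inside $Q$ and contribute at most $\eta_0/2$ to $p_i|e_i^Q|$. For large $K$, we thus have $p_i|e_i^Q|\le\eta_0\le\eta_0u_i$. So \eqref{eq:smooth} applies, and the association is feasible.

Inside $Q$, adding $e_i^Q$ increases $B_i$ by $O(p_i|e_i^Q|)$. Outside $Q$, we have $\delta_i^Q=0$, so the increase is $O((g_i^Q)^2/u_i)=O(g_i^Q/L)$. Summing over all BSs and tiles, the total increase is $O(N/K+N/L)=O(N/K)$.

\textit{Step 4: the linear terms.} In the expansion \eqref{eq:expand} of $H(T)$, a chain contributes $v_k-v_0$. We compare this with its total contribution over all tiles.
\begin{itemize}
\item An irrelevant chain is not used. It lies in $S$, so $v_k-v_0\ge0$.
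\item A short chain is used exactly once if its start is deep. Otherwise it is omitted, at a loss of at most $v_0\le m_P$. The expected total loss is $O(N/L)$.
\item A medium chain contributes $0$ or $v_1-v_0$. Both are at most $v_k-v_0+m_P$, so the total loss is $O(N/K)$.
\item A long chain causes no loss, because $v_0\le v_t\le v_{t'}$. If it ends in $S$, it contributes $0$ or an average of $v_t-v_0\le v_k-v_0$. Otherwise it contributes at most an average of $(v_t-v_0)+(v_k-v_{t'})\le v_k-v_0$.
\end{itemize}

\textit{Step 5: summation.} Summed over tiles, the changes in fixed cost equal $\sum_{i\in T}f_i-\sum_{i\in S}f_i$, plus the fixed costs of the non-closing BSs in $S\setminus T$. Combining this with \eqref{eq:expand}, \eqref{eq:ends} and Steps 3 and 4 gives
\[
\E\sum_Q\big(C(S_Q)-C(S)\big)\le C^*-C(S)+O(N/K).
\]
At most $N$ tiles contain a BS. Since the algorithm has stopped, each summand is at least $-\theta$. Hence
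\[
C(S)\le C^*+\theta N+O(N/K).
\]
As $N\lesssim C^*$, it suffices to take $1/\theta$ and $K$ to be large multiples of $1/\epsilon$.
\end{proof}

\end{document}
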